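\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf Tracking Moving Demand with Capacitated Facilities:\\ An Exact Capacity Condition and a Speed--Accuracy Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when $M$ capacitated facilities of bounded speed can stay within a bounded factor of the optimal cost while demand points move at unit speed. The cost is squared Euclidean distance, assignments are fractional, and the demand weight served by each facility has a lower and an upper bound. Guarantees may not depend on the number or weights of the demand points. We prove that tracking is possible if and only if the total load of any group of facilities determines how many facilities of each type it contains. In dimension at least two, it is possible with continuous dependence on the demand if and only if, in addition, no two facilities have the same type. For equal loads, dimension at least two, and facility speed $K\ge8$, the best approximation ratio of a causal policy is $\Theta(1+M/K^2)$. Knowledge of the future motion does not change the two ends of this law: constant speed still gives ratio $\Theta(M)$, and a constant ratio still needs speed $\Theta(\sqrt M)$. The policies call a solver for a static problem and are not claimed to run in polynomial time.
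\end{abstract}

\section{Introduction}

Aerial base stations, surveillance vehicles and teams of service robots must position a few resources of limited capacity near a population that keeps moving. At each instant this is a capacitated \emph{Facility Location Problem (FLP)}. Its optimal placement can jump under an arbitrarily small motion of the demand, whereas physical facilities have a top speed.

Bayati, Tiwari and Salapaka \cite{bayati} treat the static problem by combining deterministic annealing with Control Lyapunov and Control Barrier Functions (CLFs and CBFs). Their design is a locally Lipschitz feedback that drives the decision variables to stationary points. They raise two further questions: how to follow moving demand, and how good the resulting placements are. Related controllers for dynamic coverage \cite{sharma} and load balancing \cite{cortes} also aim at local optimality. We take the two questions together and ask whether \emph{any} controller can stay close to the \emph{global} optimum.

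Without capacities, this question is the subject of mobile facility location \cite{besp}, mainly for the center and median costs. Bounded-speed approximations exist for one center and for two \cite{besp,dk}. Durocher \cite{durocher} showed that none exists for three or more. Later work drops the speed limit and keeps only continuity \cite{hoog}, or studies relocation in discrete time \cite{deng,coester}. We know of no earlier bounded-speed guarantee against arbitrary planar motion with three or more facilities.

This article shows that capacity constraints can remove the impossibility, and identifies exactly when they do. We use the relaxed model of \cite{bayati}, with squared Euclidean cost and unit consumption coefficients, and require guarantees that are uniform in the number and weights of the demand points. Theorem~\ref{thm:cap} gives a necessary and sufficient condition on arbitrary lower and upper capacities. It also shows that, in dimension at least two, a Lipschitz feedback cannot succeed once two facilities are interchangeable. Theorem~\ref{thm:law} concerns identical facilities that satisfy the condition. In dimension at least two, and above a threshold speed, the best causal ratio has order $1+M/K^2$. The threshold and the constants depend only on the normalized margin in the condition. The theorem also gives lower bounds for motion that is known in advance, which is the setting proposed in \cite{bayati}.

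Our controller is event-triggered, and it trades accuracy for speed by minimizing the conditional value-at-risk \cite{ru} of the service cost instead of its mean. The lower bounds on speed attach an integer flux to each chain of demand points and show that changing it is expensive. This is similar in spirit to quantized transport in physics \cite{thouless}. Two other ideas are adapted from earlier work. Merging and splitting clusters is the standard obstruction in the uncapacitated problem \cite{durocher}. Topological obstructions to continuous rules are familiar in hybrid control \cite{sanfelice} and in set prediction \cite{fspool}.

\section{Problem Formulation}

Consider $N$ demand points $x_i\in\R^d$ with weights $p_i>0$, $\sum_ip_i=1$, and $M\ge2$ facilities $y_j\in\R^d$. The cost of the placement $y$ is the value of the following problem.

\(\textbf{P}_{\textbf{assign}}(x,y)\)\textbf{:}
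\begin{subequations}\label{eq:assign}
\begin{align}
\D(x,y):=\min_{p_{j|i}\ge0}\ &\sum_{i,j}p_i\,p_{j|i}\,|x_i-y_j|^2\\
\text{s.t.}\ \ &\textstyle\sum_jp_{j|i}=1,\quad\forall i,\\
&\textstyle L_j\le\sum_ip_i\,p_{j|i}\le C_j,\quad\forall j.
\end{align}
\end{subequations}
Let $\D^*(x):=\min_y\D(x,y)$. This is the relaxed problem of \cite{bayati} at zero temperature, with $c_{ij}=1$. We call $m_j:=\sum_ip_ip_{j|i}$ the \emph{load} of facility $j$. The feasible loads form the polytope
\[
\Pl:=\{m\in\R^M_{\ge0}:\ L_j\le m_j\le C_j,\ \textstyle\sum_jm_j=1\}.
\]
We write $m(A):=\sum_{j\in A}m_j$, and $\|v\|_\infty:=\max_j|v_j|$ for a tuple of vectors.

\begin{assumption}\label{as:tight}
$\Pl$ is nonempty, $L_j=\min_{\Pl}m_j$, and $C_j=\max_{\Pl}m_j>0$ for all $j$.
\end{assumption}

For a feasible problem this is only a normalization. Tightening the bounds does not change $\Pl$, and a facility that can never be used may be deleted.

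\begin{definition}
A \underline{motion} is a path $x(t)$, $t\ge0$, in which every $x_i$ is $1$-Lipschitz. A \underline{policy} assigns a path $y(t)$, including $y(0)$, to every $N$, every weight vector and every motion. It has \underline{speed} $K$ if every $y_j$ is always $K$-Lipschitz. It has \underline{ratio} $\rho\ge1$ if, always,
\[
\D(x(t),y(t))\le\rho\,\D^*(x(t)),\qquad\forall t\ge0.
\]
It is \underline{causal} if $y(t)$ depends on the motion only through its restriction to $[0,t]$. It is \underline{continuous} if each $y(t)$ depends continuously on the motion in the uniform norm.
\end{definition}

Only the locations are speed-limited, and assignments may be updated instantly. Let $\rho_{\rm on}(K)$ be the infimum of the ratios of causal policies of speed $K$. Let $\rho_{\rm off}(K)\le\rho_{\rm on}(K)$ be the infimum over all policies of speed $K$.

\begin{definition}
The \underline{type} of facility $j$ is the pair $(L_j,C_j)$. For groups $A,B\subseteq\{1,\dots,M\}$, possibly empty, write $A\sim B$ if they contain equally many facilities of each type. The \underline{load range} of $A$ is the compact interval $I(A):=\{m(A):m\in\Pl\}$. The \underline{load gap} is
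\[
\gamma:=\min_{A\not\sim B}\operatorname{dist}\big(I(A),I(B)\big)\in[0,1].
\]
\end{definition}

Thus $\gamma>0$ says that the total load of a group determines its composition. Comparing $\{j\}$ with the empty group gives $L_j\ge\gamma$.

\section{An Event-Triggered Tracking Controller}

Both of our general upper bounds use one controller, applied to different surrogate costs. Let $W(x,y)\ge0$ be a surrogate with $\sigma(x):=\min_yW(x,y)$, and let $\|\cdot\|$ be a norm on $(\R^d)^M$. A \emph{relabeling} is a permutation $\pi$ of the facilities that preserves types, and $(\pi y)_j:=y_{\pi(j)}$.

\begin{assumption}\label{as:W}
$W$ is invariant under relabelings, and there is $H\ge1$ such that, for all $x,x',y,y'$,
\begin{align}
|W(x,y)-W(x',y')|&\le\|x-x'\|_\infty+\|y-y'\|,\label{eq:lip}\\
\min_\pi\|y-\pi y'\|&\le H\big(W(x,y)+W(x,y')\big).\label{eq:rigid}
\end{align}
\end{assumption}

Suppose that a static solver returns $z(x)$ with $W(x,z(x))\le\theta\sigma(x)$, where $\theta\ge1$. Fix a tolerance $\eta>0$, and start at $t_0=0$ from $y(0)=z(x(0))$. At time $t_k$, the controller does the following.
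\begin{enumerate}
\item Let $z^k$ be a relabeling of $z(x(t_k))$ nearest to $y(t_k)$.
\item Set $h_k:=\max\{\|z^k-y(t_k)\|/(8\theta H),\ \eta/2\}$.
\item Move at constant velocity so as to reach $z^k$ at time $t_{k+1}:=t_k+h_k$.
\end{enumerate}

\begin{lemma}\label{lem:chase}
Under Assumption~\ref{as:W}, this controller is causal and satisfies $\|\dot y\|\le8\theta H$ and
\begin{equation}\label{eq:chase}
W(x(t),y(t))\le5\theta H\big(\sigma(x(t))+\eta\big),\qquad\forall t\ge0.
\end{equation}
There is also a causal policy satisfying both bounds with $\eta=0$.
\end{lemma}

\emph{Proof:} Causality and the speed bound hold by construction, and $t_k\to\infty$ because $h_k\ge\eta/2$. The function $s(t):=\sigma(x(t))+\eta$ is $1$-Lipschitz by \eqref{eq:lip}. Write $s_k:=s(t_k)$, and assume inductively that $W(x(t_k),y(t_k))\le3\theta s_k$. This holds for $k=0$.

By \eqref{eq:rigid}, $\|z^k-y(t_k)\|\le4\theta Hs_k$, so $h_k\le s_k/2$. At $t=t_k+\lambda h_k$ with $\lambda\in[0,1]$, comparison with $W(x(t_k),z^k)$ gives
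\[
\frac{W(x(t),y(t))}{s(t)}\le\frac{\theta+4\theta H(1-\lambda)+\lambda/2}{1-\lambda/2}.
\]
The right side is monotone in $\lambda$. It is at most $5\theta H$ at $\lambda=0$, and equals $2\theta+1\le3\theta$ at $\lambda=1$. This proves \eqref{eq:chase} and closes the induction.

To remove the tolerance, let $y^n$ be the output for $\eta=1/n$. For each motion and each $t$, the sequence $y^n(t)$ is bounded. Take its limit along one fixed nonprincipal ultrafilter. Causality, the Lipschitz bound and \eqref{eq:chase} pass to this limit. \done

The last step is not constructive, and an implementation would keep $\eta>0$. We take $\theta=1$ from now on. An approximate solver multiplies the speeds obtained from Lemma~\ref{lem:chase} by $\theta$ and the ratios by $\theta^2$.

\section{Which Capacities Can Be Tracked}

\begin{theorem}\label{thm:cap}
Under Assumption~\ref{as:tight}, the following hold.
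\begin{enumerate}
\item If $\gamma>0$, then in every dimension there is a causal policy with speed $8/\gamma$ and ratio $25/\gamma^2$.
\item If $\gamma=0$, then in every dimension no policy, causal or not, has both finite speed and finite ratio.
\item Let $d\ge2$. A continuous policy with finite speed and finite ratio exists if and only if $\gamma>0$ and the $M$ types are distinct. In that case it can be chosen memoryless.
\end{enumerate}
\end{theorem}

The idea is that two cheap placements must carry nearly the same load in a suitable neighborhood of any set. When $\gamma>0$, they must then have the same facilities there, up to relabeling.

\emph{Proof of Theorem~\ref{thm:cap}:}

\subsubsection*{Part 1}
We verify Assumption~\ref{as:W} for $W=\sqrt\D$, the norm $\|\cdot\|_\infty$, and $H=1/\gamma$. Invariance is clear, and \eqref{eq:lip} is Minkowski's inequality.

Let $p_{j|i}$ and $p'_{k|i}$ be optimal assignments for $y$ and $y'$, with loads $m,m'\in\Pl$. Define
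\begin{equation}\label{eq:Q}
Q_{jk}:=\sum_ip_i\,p_{j|i}\,p'_{k|i}.
\end{equation}
This probability matrix has marginals $m$ and $m'$. The triangle and Cauchy--Schwarz inequalities give
\[
\sum_{j,k}Q_{jk}|y_j-y'_k|\le w:=W(x,y)+W(x,y').
\]

Fix $r>w/\gamma$ and a nonempty set $S$ of facilities of one type. Put $f(u):=\min_{j\in S}|u-y_j|$, and let
\[
A_\tau:=\{j:f(y_j)\le\tau\},\qquad B_\tau:=\{k:f(y'_k)\le\tau\}.
\]
Since $f$ is $1$-Lipschitz,
\begin{align*}
\int_0^r|m(A_\tau)-m'(B_\tau)|\,d\tau&\le\sum_{j,k}Q_{jk}|f(y_j)-f(y'_k)|\\
&\le w<\gamma r.
\end{align*}
Hence $A_\tau\sim B_\tau$ for some $\tau\in[0,r]$. As $S\subseteq A_\tau$, at least $|S|$ facilities of $y'$ of the given type lie within distance $r$ of $\{y_j:j\in S\}$.

Hall's theorem, applied to each type, gives a relabeling with $\|y-\pi y'\|_\infty\le r$. Letting $r\downarrow w/\gamma$ proves \eqref{eq:rigid}, and Lemma~\ref{lem:chase} applies. \done

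\subsubsection*{Part 2}
Suppose that a policy has speed $K$ and ratio $\rho$. We place all demand on one coordinate axis, which we identify with $\R$.

\emph{Case 1: some $L_j$ is zero.} By Assumption~\ref{as:tight} and convexity, $\Pl$ contains a vector $\bar m$ with positive entries. For each small $\varepsilon>0$, it also contains a vector with $m_j=\varepsilon$. Put weight $\varepsilon$ at the point $1$, and put $M$ demand points of weights $(1-\varepsilon)\bar m_k$ at $0$. Then $\D^*=0$, so some facility starts at $1$.

In time $\tau:=1/(4K+4)$, move the $k$th of the $M$ points to $-k\tau/M$. Now $\D^*\le4\varepsilon$. However, one facility is still within $1/4$ of the point $1$. One of the $M$ points is therefore at distance at least $\tau/(2M)$ from every facility, and
\[
\D\ge(1-\varepsilon)\frac{\tau^2}{4M^2}\min_k\bar m_k.
\]
This is a contradiction for small $\varepsilon$.

\emph{Case 2: all $L_j$ are positive.} Choose $A\not\sim B$ and $m,m'\in\Pl$ with $m(A)=m'(B)$. Both groups are nonempty and proper. Use $N$ points of weight $1/N$, arranged in $M$ piles, where a pile is a set of coincident points. Constants in $O(1/N)$ will not depend on $N$. The motion has three stages.
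\begin{enumerate}
\item The piles indexed by $A$ sit at distinct integers in $[1,M]$, and the others at distinct integers in $[M+2,2M+1]$. By carrying one point at a time between piles, let the pile weights follow, to within $O(1/N)$, a path in $\Pl$ that visits every vertex and ends at $m$.
\item Merge the piles inside each interval. Then split them into $M$ piles of weights $m'_j+O(1/N)$ at distinct integers, with those indexed by $B$ in the first interval and the others in the second.
\item Let the pile weights visit every vertex of $\Pl$ again.
\end{enumerate}
Throughout, $\D^*=O(1/N)$, and hence $\D=O(1/N)$. Loads and pile weights are bounded below. So for large $N$, every facility is always within $1/4$ of a pile, and every pile is within $1/4$ of a facility.

In the first stage, pile $j$ thus has exactly one nearby facility $\pi(j)$. The permutation $\pi$ is constant in time because the facilities move continuously. The load of $\pi(j)$ is within $O(1/N)$ of the weight of pile $j$, which comes within $O(1/N)$ of both $L_j$ and $C_j$. For large $N$, it follows that $[L_j,C_j]\subseteq[L_{\pi(j)},C_{\pi(j)}]$. Going around the cycles of $\pi$ turns these inclusions into equalities.

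The set $F$ of facilities near the first interval therefore satisfies $F\sim A$. No facility can pass between the intervals, so $F$ never changes. The same argument in the third stage gives $F\sim B$, a contradiction. \done

\subsubsection*{Part 3}
Suppose that $\gamma>0$ and the types are distinct. Let $z(x)$ be any optimal placement and $\sigma=\sqrt{\D^*}$. The only relabeling is the identity, so Part~1 gives
\[
\|z(x)-z(x')\|_\infty\le\big(\sigma(x)+\sigma(x')+\|x-x'\|_\infty\big)/\gamma.
\]
For each scalar coordinate $a$ of the placement, define, following McShane \cite{mcshane},
\[
\Phi_a(x):=\inf_{x'}\Big\{z_a(x')+\frac{\sigma(x')+\|x-x'\|_\infty}{\gamma}\Big\}.
\]
Then $\Phi_a$ is $(1/\gamma)$-Lipschitz and $|\Phi_a-z_a|\le\sigma/\gamma$. The policy $y(t)=\Phi(x(t))$ is continuous, with speed $\sqrt d/\gamma$ and ratio $(1+\sqrt d/\gamma)^2$.

Conversely, $\gamma>0$ is necessary by Part~2. Suppose that $\gamma>0$, that facilities $1$ and $2$ have the same type, and that a continuous policy has finite ratio. By symmetry and convexity, some $m\in\Pl$ has $m_1=m_2$. Place piles of weights $m_1,m_2$ at antipodal points $u,-u$ of a unit circle, each made of $q$ points of equal weight. Place piles of weights $m_3,\dots,m_M$ far from the circle and from each other. Call this configuration $x^0$.

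Exchange the points of the first two piles, one pair at a time along the diameter, until all are exchanged. Then rotate these two piles through half a turn. Every demand point is now back where it began. We obtain a loop $x^\lambda$, $\lambda\in[0,1]$, with $x^1=x^0$ and $\D^*(x^\lambda)=O(1/q)$.

Let $y^\lambda$ be the output at time $2$ for the motion
\[
t\mapsto x^0+\min\{t/2,1\}\,(x^\lambda-x^0).
\]
It is continuous in $\lambda$, and $y^1=y^0$. For large $q$, each pile of $x^\lambda$ has exactly one facility of $y^\lambda$ within distance $1/4$. By continuity, the facility near $u$ stays there during the exchange and then follows the rotation to $-u$. This contradicts $y^1=y^0$. \done

\begin{remark}
The last argument needs no speed bound, and it uses only constant-velocity motions on $[0,2]$ from one configuration. It therefore applies to every closed loop whose solution depends continuously on those velocities. This includes a locally Lipschitz CLF-CBF feedback with internal assignment or temperature states, started from a fixed state.
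\end{remark}

\begin{remark}
The condition $\gamma>0$ is restrictive. Fixed loads in proportion $1:2:4$ satisfy it, while $1:2:3$ do not. The upper capacities $(0.20,0.41,0.27,0.20)$ simulated in \cite{bayati} do not, since facilities $1$ and $3$ have ranges $[0.12,0.20]$ and $[0.19,0.27]$. For common bounds $[L,C]$, a group of size $h$ has range
\[
I_h=[hL,hC]\cap[1-(M-h)C,\ 1-(M-h)L].
\]
Equal loads give $\gamma=1/M$. A common upper bound alone gives $\gamma=\max\{0,1-(M-1)C\}$.
\end{remark}

\section{The Speed--Accuracy Law}

We now let all facilities have the same type and assume $\gamma>0$. The ranges $I_0,\dots,I_M$ are disjoint and $h/M\in I_h$. They are therefore ordered, with gaps of at least $\gamma$. In particular, $C<2/M$, and the \emph{margin} $\kappa:=M\gamma$ lies in $(0,1]$. Equal loads have $\kappa=1$.

\begin{theorem}\label{thm:law}
Suppose that Assumption~\ref{as:tight} holds, all facilities have the same type, and $\gamma>0$. There is an absolute constant $c>0$ such that the following hold.
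\begin{enumerate}
\item In every dimension, for $K\ge8/\sqrt\kappa$,
\[
\rho_{\rm on}(K)\le\frac{50}{\kappa}\max\Big\{1,\frac{128M}{\kappa K^2}\Big\}.
\]
\item For $d\ge2$ and $K\ge1$,
\[
\rho_{\rm on}(K)\ge c\,(1+M/K^2).
\]
\item For $d\ge2$ and $K\ge1$,
\[
\rho_{\rm off}(K)\ge c\max\big\{M/K^3,\ (M/K^2)^{2/3}\big\}.
\]
\end{enumerate}
\end{theorem}

For a fixed margin, Parts 1 and 2 match at every speed $K\ge8/\sqrt\kappa$. Part~3 shows that, even for known motion, bounded speed forces a ratio of order $M$, and a bounded ratio forces a speed of order $\sqrt M$.

\subsection{Proof of Part 1: A Risk-Averse Surrogate}

Fix an integer $r\in\{1,\dots,M\}$ and let $\alpha=r/M$. For a random variable $Z\ge0$ on a finite probability space, define
\begin{equation}\label{eq:cvar}
\Ra(Z)^2:=\max\big\{\E[\varphi Z^2]/\alpha:\ 0\le\varphi\le1,\ \E\varphi\le\alpha\big\}.
\end{equation}
This is the mean of $Z^2$ over its worst $\alpha$-fraction of outcomes. Its properties are listed in Lemma~\ref{lem:cvar} of the Appendix.

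An assignment defines a random pair $(i,j)$ with law $p_ip_{j|i}$. Let $W(x,y)$ be the minimum of $\Ra(|x_i-y_j|)$ over the feasible assignments. By Lemma~\ref{lem:cvar}(b),
\begin{equation}\label{eq:compare}
\D\le W^2,\qquad\sigma^2\le(M/r)\,\D^*.
\end{equation}
For $v\in(\R^d)^M$, let $\|v\|_{(r)}$ be the root mean square of the $r$ largest numbers $|v_j|$. It equals $\Ra(|v_j|)$ for a uniform index $j$. We verify Assumption~\ref{as:W} with $\|v\|:=\sqrt2\,\|v\|_{(r)}$ and $H=\sqrt{2/\kappa}$.

Every feasible load is below $2/M$. Lemma~\ref{lem:cvar}(c) thus gives $\Ra(|v_j|)\le\|v\|$ whenever $j$ has a law in $\Pl$. With Lemma~\ref{lem:cvar}(a) and (b), this proves \eqref{eq:lip}.

For \eqref{eq:rigid}, form $Q$ as in \eqref{eq:Q} from assignments attaining $W(x,y)$ and $W(x,y')$, and let $w$ be the sum of these two values. By subadditivity, $\Ra(|y_j-y'_k|)\le w$ when $(j,k)$ has law $Q$. If $|A|>|B|$, then
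\begin{equation}\label{eq:cut}
\sum_{j\in A,\,k\notin B}Q_{jk}\ge m(A)-m'(B)\ge\gamma(|A|-|B|).
\end{equation}

Consider the network with capacity $\gamma$ from a source to each row $j$, capacity $Q_{jk}$ from row $j$ to column $k$, and capacity $\gamma$ from each column to a sink. The cut with rows $A$ and columns $B$ on the source side has capacity
\[
\gamma(M-|A|)+\sum_{j\in A,\,k\notin B}Q_{jk}+\gamma|B|.
\]
This is at least $\gamma M$, by \eqref{eq:cut} if $|A|>|B|$ and trivially otherwise. The max-flow min-cut theorem yields a doubly stochastic matrix $S$ with $\gamma S\le Q$, that is, $S/M\le Q/\kappa$.

By Lemma~\ref{lem:cvar}(c), $\Ra(|y_j-y'_k|)^2\le w^2/\kappa$ under the law $S/M$. By Birkhoff's theorem, $S$ is a mixture of permutation matrices. Lemma~\ref{lem:cvar}(d) then gives a permutation with $\|y-\pi y'\|_{(r)}^2\le w^2/\kappa$, which is \eqref{eq:rigid}.

Since $\|v\|_\infty\le\sqrt r\,\|v\|_{(r)}$, Lemma~\ref{lem:chase} and \eqref{eq:compare} give a causal policy with speed $8\sqrt{r/\kappa}$ and ratio $50M/(\kappa r)$. Choose $r=\min\{M,\lfloor\kappa K^2/64\rfloor\}$. \done

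\begin{remark}
The matrix $S$ shows that the support of $Q$ contains a perfect matching. Hence Assumption~\ref{as:W} also holds, with $H=1$ and the norm $\|\cdot\|_\infty$, for the cost given by the largest assigned distance. For identical facilities with $\gamma>0$, the capacitated $M$-center radius can thus be tracked within a factor $5$ at speed $8$, for every $M$.
\end{remark}

\subsection{An Integer Flux}\label{sec:flux}

Fix a policy with speed $K\ge1$ and finite ratio $\rho$. Projecting the facilities onto a plane that contains the demand increases neither speed nor cost. We may therefore take $d=2$. Let $\xi$ denote the horizontal coordinate.

\emph{Units.} A vertex of $\Pl$ has at most one coordinate strictly between $L$ and $C$. So at least $(M-1)/2$ of its coordinates share one value $\omega\in\{L,C\}$, and $\omega>0$. We call the weight $\omega$ one \emph{unit}, and write $E=\D/\omega$ and $E^*=\D^*/\omega$.

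Our motions use $N_0\le(M-1)/2$ units of \emph{local} demand, in a bounded region and over a bounded time. The remaining weight rests at a remote point $(R,0)$, with $R$ large. The chosen vertex allows us to serve the local demand with $N_0$ facilities of one unit each and the remote demand at no cost. We use such solutions to bound $E^*$.

Call a time \emph{integral} if every local demand location holds a whole number of units. Then $E^*=0$, so $E=0$ and every facility sits on a demand location. A location with $h$ units holds exactly $h$ facilities, because $h\omega\in I_h$ and the ranges are disjoint. Time $0$ will always be integral. For large $R$, the speed bound then keeps $N_0$ facilities local and the rest remote.

\emph{Rails and gates.} Fix positive integers $n$ and $s$, with $s$ odd, and let $\Lambda=ns$. The \emph{strip} is the set $\{|\xi|\le2\Lambda\}$. \emph{Rail} $w$ is the horizontal line at height $5\Lambda w$, and we use at most four rails. \emph{Gate} $\ell$ is the vertical line $\xi=\xi_\ell:=(\ell-\frac12)s$, for $1\le\ell\le n$. Points on a gate count as lying to its right. Our constructions have two properties at all times.
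\begin{itemize}
\item[(R1)] Inside the strip, all demand lies on the rails, and every facility is at distance less than $\Lambda$ from a rail.
\item[(R2)] Each rail carries exactly $s$ units between any two consecutive gates.
\end{itemize}
Let $G_{w,\ell}(t)\in\mathbb Z$ be the net number of rightward crossings of gate $\ell$ by facilities near rail $w$ during $[0,t]$. It is well defined by (R1) and the continuity of the paths.

Call a time \emph{cheap} if $E\le ns^2/400$. Call rail $w$ \emph{locked} if at most $1/10$ of a unit of its demand in the strip has $\xi\notin s\mathbb Z$. We refer to this exceptional demand as \emph{stray}.

Take $R$ so large that, at cheap times, an optimal assignment sends at most $1/10$ of a unit between the local and remote parts. The local loads then sum to within $1/10$ of $N_0$ units. They are either all at most one unit or all at least one unit. So at cheap times,
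\begin{equation}\label{eq:load}
\big|\,m(A)/\omega-|A|\,\big|\le1/10
\end{equation}
for every set $A$ of local facilities.

\begin{lemma}\label{lem:flux}
Under (R1) and (R2), let $t$ be a cheap time.
\begin{itemize}
\item[(a)] If rail $w$ is locked at time $t$, then $G_{w,\ell}(t)$ takes a common value $G_w(t)$ on at least $9n/10$ gates.
\item[(b)] If $t'>t$ is cheap, rail $w$ is locked at both times, and $K(t'-t)\le s/4$, then $G_w(t')=G_w(t)$.
\item[(c)] If all rails are locked at time $t$, and the demand weight to the left of each gate has its initial value, then $\sum_wG_w(t)=0$.
\end{itemize}
\end{lemma}

\emph{Proof:} View an optimal assignment at time $t$ as a weighted set of demand--facility pairs. Pairs longer than $\Lambda$ carry at most $E/\Lambda^2\le1/400$ units.

Consider the pairs whose demand lies in the strip, on a locked rail, and is not stray. Let $c_\ell$ be the weight of those separated by gate $\ell$. If such a pair is separated by $h\ge1$ gates, its squared length is at least $(h-\frac12)^2s^2\ge hs^2/4$. Therefore
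\[
\sum_\ell c_\ell\le4E/s^2\le n/100.
\]
At least $9n/10$ gates thus have $c_\ell\le1/10$. Call them \emph{clear}.

(a) Let $\ell<\ell'$ be clear. Consider the box of points between these gates at distance less than $\Lambda$ from rail $w$. It contains $(\ell'-\ell)s$ units of demand, and the number of facilities in it is
\[
(\ell'-\ell)s+G_{w,\ell}(t)-G_{w,\ell'}(t).
\]
By (R1), a pair with exactly one end in the box is longer than $\Lambda$, or has stray demand on rail $w$, or is counted in $c_\ell$ or $c_{\ell'}$. Together with \eqref{eq:load}, this gives
\[
|G_{w,\ell}(t)-G_{w,\ell'}(t)|\le\tfrac1{400}+\tfrac1{10}+\tfrac2{10}+\tfrac1{10}<1.
\]
The two integers are equal.

(b) If $G_{w,\ell}$ changes during $[t,t']$, then at time $t$ some facility near rail $w$ is within $s/4$ of gate $\ell$. That facility is at distance at least $s/4$ from all demand except the stray demand of rail $w$. By \eqref{eq:load}, it contributes at least $\frac8{10}\cdot\frac{s^2}{16}=\frac{s^2}{20}$ to $E$. Different gates require different facilities, so at most $n/20$ of the counts change. Some gate is therefore unchanged and clear at both times.

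(c) Apply the argument of (a) to the half-plane to the left of a clear gate. The stray demand is now at most $4/10$ of a unit, and we obtain $|\sum_wG_w(t)|\le\frac1{400}+\frac4{10}+\frac1{10}+\frac1{10}<1$. \done

\subsection{Proof of Part 2: A Slow Conveyor}

We pass one unit of demand around a loop that is broken by a short gap. The optimum serves demand across the gap. A causal policy cannot let a facility cross the gap, because the transfer might finish suddenly. It must instead shift facilities along the entire loop.

Since $\rho\ge1$, we may assume that $M/K^2$ exceeds a large absolute constant. Take $s=1$ and $\Lambda=n=\lfloor(M-1)/52\rfloor>K$. Set $g=\lfloor2K\rfloor+1$, so that $2K<g\le\min\{3K,2n\}$.

From the boundary of $[-4n,4n]\times[5n,10n]$, remove the open segment between $(-4n,6n)$ and $(-4n,6n+g)$. The remaining path $\Gamma$ runs along rails $1$ and $2$. List its lattice points as $v_0,\dots,v_{N_0}$, starting from the lower end of the gap. Here $N_0=26n-g$.

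Put one unit at each of $v_0,\dots,v_{N_0-1}$, and divide each unit into $q=10N_0$ equal demand points. For $k=1,\dots,q$, the $k$th point of every unit advances one lattice step during $[k-1,k]$. Times $0$ and $q$ are integral, and (R2) holds. At most $1/10$ of a unit is moving at any time, so both rails are always locked.

To bound the optimum, place facilities at $v_0,\dots,v_{N_0-1}$. Assign each demand point to the site it occupied at the start of the current step, and let the facility at $v_0$ also serve $v_{N_0}$. Each load is one unit, so
\begin{equation}\label{eq:opton}
E^*\le g^2+1/10\le10K^2\qquad\text{on }[0,q].
\end{equation}

Now let the policy be causal, and fix $t\le q$. There is another motion that agrees with ours up to time $t$, after which all unfinished points complete their step together. In that motion, time $t+1$ is integral, so all local facilities are then on $\Gamma$. By causality and the speed bound, \emph{in the original motion} they are within $K$ of $\Gamma$ at time $t$. In particular, (R1) holds.

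Since $g>2K$, the part of the $K$-neighborhood of $\Gamma$ to the left of any gate consists of two separate pieces. The lower piece meets the gate only near rail $1$, and it holds one facility fewer at time $q$ than at time $0$. Hence $G_1(q)=1$, whereas $G_1(0)=0$.

If all times were cheap, Lemma~\ref{lem:flux}(b), applied in short steps, would make $G_1$ constant. So $E>n/400$ at some time, and \eqref{eq:opton} gives $\rho\ge n/(4000K^2)$. \done

\subsection{Proof of Part 3: A Parity Obstruction}

A policy that knows the future need not guard against a sudden finish. We instead make the motion too short for any gap to be crossed, and route half-units in a way that whole facilities cannot imitate.

Let $q\le s$ be a positive integer and assume $n>3K$. Set $T=2q+s$ and $g=\lfloor2KT\rfloor+1$. Then $KT<\Lambda$ and $2KT<g\le\min\{7Ks,2\Lambda\}$.

\emph{The network.} Take the union of the following segments:
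\begin{itemize}
\item rails $2$ and $3$ for $-4\Lambda\le\xi\le4\Lambda$, with their right ends joined by a vertical segment;
\item rails $1$ and $4$ for $-4\Lambda\le\xi\le8\Lambda$, with their right ends joined by a vertical segment;
\item $\{-4\Lambda\}\times[5\Lambda,20\Lambda]$, without the open gap between $U=(-4\Lambda,11\Lambda)$ and $U'=U+(0,g)$;
\item $[4\Lambda,8\Lambda]\times\{12\Lambda\}$, without the open gap between $V=(5\Lambda,12\Lambda)$ and $V'=V+(g,0)$.
\end{itemize}
Put one unit at every lattice point of this network, divided into $2q$ equal demand points. This takes at most $80\Lambda$ units, so we may choose $n=\lfloor(M-1)/(160s)\rfloor$.

Any gate cuts the network into four pieces. On the left, one piece contains $U$ and rails $1,2$, and the other contains $U'$ and rails $3,4$. On the right, one contains $V$ and rails $2,3$, and the other contains $V'$ and rails $1,4$. Two pieces on the same side are at distance $g$.

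\emph{The motion.} To \emph{gather} a rail, move each of its units in the strip to the nearest point with $\xi\in s\mathbb Z$. This can be done in time $s/2$, crosses no gate, and locks the rail. To \emph{spread} a rail is the reverse operation.

To \emph{pump} along a lattice path, perform $q$ steps of duration $1$. In each step, one demand point advances from every vertex of the path except the last. The net effect is to transfer half a unit from the first vertex to the last.

Start with rails $2$ and $4$ gathered, and proceed as follows.
\begin{enumerate}
\item Pump simultaneously from $U$ to $V'$ through rail $1$, and from $V$ to $U'$ through rail $3$.
\item Gather rails $1$ and $3$, finishing at time $t_*=q+s/2$.
\item Spread rails $2$ and $4$.
\item Pump simultaneously from $U$ to $V$ through rail $2$, and from $V'$ to $U'$ through rail $4$.
\end{enumerate}
Paths that are pumped together are disjoint. By time $T$, one unit has left $U$, one has arrived at $U'$, and $V,V'$ have their initial weights. Times $0$ and $T$ are integral, and (R2) holds. Local facilities stay within $KT$ of the network, so (R1) holds too.

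Except during a pumping step, the pairs $\{U,U'\}$ and $\{V,V'\}$ each hold two units, and all other local locations hold whole units. Serving at most one unit across each gap gives
\begin{equation}\label{eq:rest}
E^*\le2g^2\le98K^2s^2.
\end{equation}
During a step, at most $40\Lambda/q$ units move, by distance at most $1$. By Minkowski's inequality, at all times,
\begin{equation}\label{eq:pump}
E^*\le196K^2s^2+80\Lambda/q.
\end{equation}

\emph{The obstruction.} We claim that neither of the following can hold:
\begin{itemize}
\item[(i)] every time in $[0,T]$ is cheap;
\item[(ii)] $q=1$, $s\ge4K$, and every time in $[0,T]$ outside the two open pumping intervals is cheap.
\end{itemize}
Suppose that one of them does. Rails $2,4$ are locked on $[0,t_*]$, and rails $1,3$ are locked on $[t_*,T]$. Apply Lemma~\ref{lem:flux}(b) in short steps. In case (ii), a single application bridges each pumping interval. We obtain
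\begin{gather*}
G_2(t_*)=G_4(t_*)=0,\\
G_1(t_*)=G_1(T),\qquad G_3(t_*)=G_3(T).
\end{gather*}
At $t_*$ all rails are locked, and the weight to the left of each gate has its initial value. Lemma~\ref{lem:flux}(c) yields
\begin{equation}\label{eq:sum}
G_1(T)+G_3(T)=0.
\end{equation}

Since $g>2KT$, a facility can pass between the neighborhoods of the four pieces only through the gate that defines them. Count facilities at the integral times $0$ and $T$. The piece containing $U$ loses one, and the piece containing $V$ has no net change. So for every $\ell$,
\[
G_{1,\ell}(T)+G_{2,\ell}(T)=1,\qquad G_{2,\ell}(T)+G_{3,\ell}(T)=0.
\]
Hence $G_1(T)-G_3(T)=1$. With \eqref{eq:sum}, this gives $2G_1(T)=1$, which is impossible for an integer. The claim follows.

\emph{Choice of parameters.} As $\rho\ge1$, each of the two bounds needs proof only when it exceeds a large absolute constant. Below, $\asymp$ denotes equality up to absolute factors.

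For the bound $M/K^3$, take $q=1$ and an odd $s\in[4K,4K+2]$. Then $n\asymp M/K$ and $n>3K$. Since (ii) fails, \eqref{eq:rest} gives
\[
\rho\ge\frac{ns^2/400}{98K^2s^2}\asymp\frac M{K^3}.
\]

For the other bound, let $\mu=M/K^2$, take an odd $s\in[\mu^{1/3},\mu^{1/3}+2]$, and set $q=s$. Then $n\asymp M/s\asymp K^2s^2$, so again $n>3K$. Since (i) fails, \eqref{eq:pump} gives
\[
\rho\ge\frac{ns^2/400}{196K^2s^2+80n}\asymp s^2\asymp\mu^{2/3}.
\]
This completes the proof of Theorem~\ref{thm:law}. \done

\begin{remark}
Part~2 restricts every barrier-function design in the setting of Theorem~\ref{thm:law}. Consider $\dot y_j=u_j$ with $|u_j|\le K$ and $\rho K^2<cM$. There are demand weights and an initial demand configuration from which no causal controller can keep the state in $\{\D\le\rho\D^*\}$ for all motions, whatever the initial placement.
\end{remark}

\section{Conclusion and Future Works}

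For the fractional model \eqref{eq:assign}, near-optimal tracking at bounded speed is possible exactly when the load gap is positive. In dimension at least two, it requires discontinuous decisions as soon as two facilities are interchangeable. For equal loads in those dimensions and $K\ge8$, the best causal ratio has order $1+M/K^2$.

Three questions remain open. Our bounds on $\rho_{\rm off}(K)$ match only when $K$ is constant or at least of order $\sqrt M$, so the value of foresight at intermediate speeds is unknown. We have not determined the sharp dependence on the load gap as it closes. Finally, the controller needs a static solver with a guarantee for the surrogate cost, and it would be useful to know which guarantees are attainable in polynomial time.

\section{Appendix}

\subsection{Supporting Lemma}

\begin{lemma}\label{lem:cvar}
The functional $\Ra$ in \eqref{eq:cvar} depends only on the law of $Z$ and has the following properties.
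\begin{itemize}
\item[(a)] It is monotone, positively homogeneous and subadditive.
\item[(b)] $\E Z^2\le\Ra(Z)^2\le\min\{\max Z^2,\ \E Z^2/\alpha\}$.
\item[(c)] If $\operatorname{law}(Z)\le a\operatorname{law}(Z')$ as measures, with $a\ge1$, then $\Ra(Z)^2\le a\,\Ra(Z')^2$.
\item[(d)] $\Ra(Z)^2$ is a concave function of the law of $Z$.
\end{itemize}
\end{lemma}

\emph{Proof:} $\Ra$ is a maximum of weighted $L^2$ seminorms, which gives (a). Replacing $\varphi$ by $\E[\varphi\mid Z]$ shows that $\Ra(Z)^2$ is the maximum of $\alpha^{-1}\int z^2\,d\nu$ over measures $0\le\nu\le\operatorname{law}(Z)$ of mass at most $\alpha$. The upper bounds in (b) follow at once, and $\nu=\alpha\operatorname{law}(Z)$ gives the lower bound. For (c), replace $\nu$ by $\nu/a$. For (d), mix the maximizing measures. \done

\subsection{Classical Results Used}

The following results can be found in \cite{schrijver}. \emph{Hall's theorem} states that a finite bipartite graph with sides of equal size has a perfect matching if every set $S$ on one side has at least $|S|$ neighbors. The \emph{max-flow min-cut theorem} states that the largest value of a flow in a finite network equals the smallest capacity of a cut. \emph{Birkhoff's theorem} states that every doubly stochastic matrix is a convex combination of permutation matrices.

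\end{document}
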